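# The Optimal Budget Gap Between Efficient and Unbounded Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Jha, Mahloujifar, Mahmoody and Wang [NeurIPS 2022] gave a learning task on which a constant-size model resists polynomial-time attackers, while only large models resist unbounded ones. The two attackers' perturbation budgets differ there by a factor below 2. We determine how far apart the budgets can be, assuming exponentially hard one-way functions.

Consider instances of $n$ symbols over an alphabet of polynomial size. The separation can hold between an efficient attacker changing $r$ symbols and an unbounded attacker changing $k$ symbols exactly when $(r/n)^k$ is negligible. For example, a public model with no parameters can withstand efficient changes to 49% of its input, while any $\omega(\log n)$ changes defeat every model below a prescribed polynomial size. We then treat every efficiently computable norm on $\mathbb R^d$. Up to polylogarithmic factors, the largest ratio $r/k$ is the least expected norm of a Gaussian whose covariance ellipsoid contains the unit ball. Thus, in all these norms, Gaussian smoothing is a nearly optimal way to turn computational robustness into information-theoretic robustness. Ordinary one-way functions give the same ratios up to an arbitrarily small power of the dimension.

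## 1 Introduction

A model can be robust because adversarial examples do not exist, or because they are hard to find. Garg, Jha, Mahloujifar, Mahmoody and Wang [GJMMW22] proved that the second kind of robustness can be much cheaper. Part 2 of their main theorem gives a task that needs $O(1)$ parameters against efficient attackers and an arbitrary polynomial number against unbounded ones.

Their separation holds in a narrow window of budgets. It combines signatures with list decoding, as do the codes of Micali, Peikert, Sudan and Wilson [MPSW05]. On a codeword of length $n$ and rate $R$, the efficient attacker may change $(1-\sqrt R)n$ symbols, and the unbounded attack changes $n/2$. Once the former budget is halved, unique decoding stops every attacker with no parameters at all. This suggests our first question.

> *Can a small model resist efficient attackers with a large budget, while every small model falls to an unbounded attacker with a tiny one?*

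The word "every" matters. Hard-to-find adversarial examples can be planted in a particular classifier [GKVZ22], but another classifier for the same task may have none. Similarly, the separations of [GJMM20] concern a particular classifier or the output of an efficient learner, and their main construction lets the classifier abstain. It also matters that the model is public, since a secret permutation can make adversarial errors behave like random ones [Lip94]. For public models that must always answer, we know of no earlier separation against all small models with a budget ratio above 2.

**Is smoothing the only obstacle?** Random noise is an efficient attack. Smoothing and masking convert robustness to noise into certified robustness at a smaller radius [LAG+19, CRK19, LF20, XMM22], and so they limit the ratio. They lose a lot, for instance a factor of about $\sqrt d$ in $\ell_\infty$. Known barriers [BDMZ20, KLGF20, YDH+20] establish such losses for smoothing, but say nothing about methods that use robustness to *all* efficient attacks.

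> *In a given metric, how much information-theoretic robustness does computational robustness guarantee?*

### 1.1 Our results

Informally, a task is an *$(r,k,\alpha)$-separation* if it has three properties (see Definition 3).

- A fixed efficient model has negligible error against efficient attackers of budget $r$.
- Every learner with $0.99\alpha$ parameters has error about $1/2$ or more against an unbounded attacker of budget $k$.
- An efficient learner with $\alpha$ parameters is robust against all attackers of budget $r$.

**Theorem 1 (Main results, informal).** *Assume exponentially hard one-way functions, and let $\alpha$ be any polynomial that is at least the dimension.*

- ***Part 1 (Hamming distance).*** *Let $2\le 2k\le r\le(1/2-\gamma)n$ for a constant $\gamma>0$. An $(r,k,\alpha)$-separation over a polynomial-size alphabet exists if and only if $(r/n)^k$ is negligible.*
- ***Part 2 (Norms).*** *For an efficiently computable norm on $\mathbb R^d$ with unit ball $B$, let*
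$$\Gamma=\min\{\mathbf E\|AG\| \;:\; A\in\mathbb R^{d\times d},\ B\subseteq AB_2\},$$
*where $G$ is a standard Gaussian vector and $B_2$ is the Euclidean unit ball. Some separation has $r/k=\Omega(\Gamma/\log^6d)$, and every separation has $r/k=O(\Gamma\log d)$.*

*Both impossibility statements are unconditional. Ordinary one-way functions give $k=n^\delta$ in Part 1 and $r/k\ge\Gamma/d^{\delta}$ in Part 2, for every constant $\delta>0$.*

Part 1 uses the same metric and alphabet size as [GJMMW22]. The table lists some special cases.

| Metric | Efficient budget | Smallest possible unbounded budget |
|---|---|---|
| Hamming, polynomial alphabet | $0.49n$ | any $\omega(\log n)$, but not $O(\log n)$ |
| Hamming, binary or polynomial alphabet | $n^{0.99}$ | any $\omega(1)$, but not $O(1)$ |
| $\ell_p$, $1\le p\le2$ | $r$ | $r/d^{1/p}$, up to $\mathrm{polylog}\,d$ |
| $\ell_p$, $2\le p\le\infty$ | $r$ | $r/\sqrt d$, up to $\mathrm{polylog}\,d$ |

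Section 2 describes the ideas. Sections 4 and 5 prove the two parts.

**Takeaway.** The two impossibility statements adapt known defenses, namely the double masking of Xiang, Mahloujifar and Mittal [XMM22] and Gaussian smoothing. The matching constructions are the new contribution. They show that robustness to every efficient white-box attack guarantees essentially no more than robustness to random noise.

**Limitations and open questions.** The tasks are artificial, and we make no claim about natural data. For binary strings with $r=\Omega(n)$, we reach $k=\omega(\log^2n)$ and rule out $k=O(\log n)$. Closing this gap is open, as is removing the logarithms in Part 2.

The other restrictions are largely unavoidable. With balanced labels, no model tolerates $r\ge\lceil n/2\rceil$, because the attacker can splice in half of a sample with the opposite label. Also, a successful attack on $k$ symbols is an NP witness of $O(k\log n)$ bits. Reaching every $k=\omega(1)$ therefore needs some form of exponential hardness.

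## 2 Technical overview

### 2.1 Hamming distance

The two classes must lie very close together, and yet a public decoder must tell them apart after heavy tampering. Signatures do not suffice for this, since an attacker who sees which few symbols carry the label can erase them.

**First idea: let erasures carry the label.** Divide the instance into cells. Each cell holds an encoded preimage of a one-way function, and an error-corrected header lists the images. Call a cell *blank* if no preimage can be decoded from it. An efficient attacker can blank many cells, but cannot restore any. An unbounded attacker restores a cell by rewriting its few symbols.

**Second idea: let the blanks spell a password.** The header also holds the image of a random password $\pi$, which determines a small set of cells $C(\pi)$. For label 1 these cells are blank, and for label 0 no cell is. The model lists the passwords whose cells are all blank and tests each against the header. To turn 0 into 1, an attacker must find $\pi$. To turn 1 into 0, it must restore a cell or make the list too long to compute. We generate $C(\pi)$ by hashing the prefixes of $\pi$, so that the list stays short for every set of blanks within budget.

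Revealing a subset of preimages comes from one-time signatures [Lam79, RR02]. The list decoder is in the spirit of efficient group testing [INR10, CN20]. To let large models succeed, we follow [GJMMW22] and include the label masked by a parity of a long secret.

### 2.2 General norms

Suppose that vectors $a_1,\dots,a_N$ in the unit ball satisfy $\|\sum c_ia_i\|\ge\theta\sum|c_i|$ for all $c$. Embed a binary instance $x$ as $\sum x_ia_i$. Changing one bit costs at most 1, whereas confusing a nearest-point decoder about a constant fraction of the bits costs $\Omega(N\theta)$.

We show that every norm has such vectors with $N\theta$ close to $\Gamma$. Optimality of the smoothing Gaussian yields a measure on the points where its ellipsoid touches the unit ball. Pisier's inequality then places a large Gaussian inside the dual ball. Hence the dual ball has large entropy as a class of functions on the contact points, and it shatters many of them. This last step follows Mendelson and Vershynin's proof of Elton's theorem [MV03]. Related quantities appear in Naor's study of random partitions of normed spaces [Nao24].

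## 3 Preliminaries

Logarithms are binary, $[m]=\{1,\dots,m\}$, and $\mathsf{HD}$ is Hamming distance. Asymptotics refer to the dimension, which is taken to be large enough. Integer parameters such as $r,k,\alpha$ are polynomially bounded and computable in polynomial time.

### 3.1 Learning and attacks

**Definition 2 (Tasks, models and attackers).** A *task* consists, in each dimension, of a labeling function $h$ and efficiently samplable distributions $D_s$, for $s\in\{0,1\}^\alpha$, on a metric space. A *model* is a $\{0,1\}$-valued function on that space. Its robust risk is
$$\mathrm{Risk}_k(f,D)=\Pr_{x\gets D}\big[\exists x':\ \mathrm{dist}(x,x')\le k,\ f(x')\ne h(x)\big].$$
As in [GJMMW22], a learner has $S$ *parameters* if its outputs lie in a fixed set of at most $2^S$ models.

An *efficient attacker* is a family of polynomial-size randomized circuits mapping $(x,h(x))$ to $x'$. It *wins with budget $r$* if $\mathrm{dist}(x,x')\le r$ and $f(x')\neq h(x)$. The circuits may depend on $f$ and $s$.

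**Definition 3 (Separation).** A task is an *$(r,k,\alpha)$-separation* if the following hold.

1. There is one efficient model $f^*$ such that, for every choice of $s$, every efficient attacker wins against $f^*$ with budget $r$ with negligible probability.
2. Let $\delta>0$ be constant and let $\mathcal C$ be any set of at most $2^{(1-\delta)\alpha}$ models. For all but a negligible fraction of $s$, every $f\in\mathcal C$ has $\mathrm{Risk}_k(f,D_s)\ge1/2-\mathsf{negl}$.
3. For every $s$, an efficient learner with $\alpha$ parameters and $O(\alpha/\varepsilon)$ samples achieves expected $\mathrm{Risk}_r$ at most $\varepsilon$.

A separation remains one when $k$ increases. It can also be moved between metrics.

**Lemma 4 (Change of metric).** *Let $\mathsf{Emb}:\mathcal X\to\mathcal X'$ and $\mathsf{Dec}:\mathcal X'\to\mathcal X$ be efficient, with $\mathsf{Emb}$ injective. Suppose that*

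- *$\mathrm{dist}(x,x')\le k$ implies $\mathrm{dist}(\mathsf{Emb}(x),\mathsf{Emb}(x'))\le k'$, and*
- *$\mathrm{dist}(\mathsf{Emb}(x),y)\le r'$ implies $\mathrm{dist}(x,\mathsf{Dec}(y))\le r$.*

*Then $\mathsf{Emb}$ maps an $(r,k,\alpha)$-separation to an $(r',k',\alpha)$-separation.*

*Proof.* For items 1 and 3, replace each model $f$ by $f\circ\mathsf{Dec}$. Composing an attack on this model with the two maps gives an attack on $f$. For item 2, the risk of any $f'$ at radius $k'$ is at least the risk of $f'\circ\mathsf{Emb}$ at radius $k$. ∎

### 3.2 Cryptographic primitives

**Definition 5.** A polynomial-time, length-preserving function $F$ is *one-way* if polynomial-size circuits invert it on a random input with negligible probability. It is *exponentially hard* if, for some $c>0$ and all large $\kappa$, circuits of size $2^{c\kappa}$ invert it on $\kappa$-bit inputs with probability at most $2^{-c\kappa}$.

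Call $g=g(n)\le n^{1/10}$ *admissible* if circuits of size $\mathsf{poly}(n)$ invert $F$ on inputs of $g\lceil\log n\rceil$ bits with probability $\mathsf{negl}(n)$. If $F$ is one-way, then $\lfloor n^\delta\rfloor$ is admissible for each constant $0<\delta\le1/10$. If $F$ is exponentially hard, then every $g\le n^{1/10}$ tending to infinity is admissible.

### 3.3 Coding theory

**Fact 6 (see [GS99]).** *A Reed–Solomon code of dimension $g$ and length $w$ can be decoded in polynomial time from $(w-g)/2$ errors. If $w\ge16g$, one can list in polynomial time all codewords that agree with a given word in at least $w/4$ positions.*

### 3.4 Convex geometry

**Theorem 7 (Pisier; [Pis89, Chapter 2]).** *Let $Y$ be a $d$-dimensional normed space and let $G$ be a standard Gaussian in $\mathbb R^d$. Let $\varphi:\mathbb R^d\to Y$ be measurable with $\|\varphi\|_Y\le1$, and put $\varphi_i=\mathbf E[G_i\varphi(G)]$. Then $\mathbf E\|\sum_iG_i\varphi_i\|_Y^2\le K^2$, where $K=O(\log d)$ depends only on $d$.*

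A class $\mathcal F$ of real functions *$\theta$-shatters* $a_1,\dots,a_N$ if there are levels $t_1,\dots,t_N$ with the following property. For every $\epsilon\in\{\pm1\}^N$, some $f\in\mathcal F$ satisfies $\epsilon_i(f(a_i)-t_i)\ge\theta$ for all $i$. Let $\mathrm{vc}(\mathcal F,\theta)$ be the largest such $N$.

**Theorem 8 ([MV03, Theorem 1]).** *There are absolute constants $c,C>0$ such that the following holds for every probability measure $\mu$, every class $\mathcal F$ of $[-1,1]$-valued functions and every $0<\tau<1$. The class $\mathcal F$ can be covered by at most $(2/\tau)^{C\,\mathrm{vc}(\mathcal F,c\tau)}$ balls of radius $\tau$ in $L_2(\mu)$.*

## 4 A few symbols could defeat every small model

This section proves Part 1 of Theorem 1. We state the construction and the results first.

**Construction 9 (Blank cells that spell a password).** Fix a constant $\gamma\in(0,1/2)$, a budget $1\le r\le(1/2-\gamma)n$, a size $\alpha\ge n$ and an admissible $g$. Let $\ell=\lceil\log n\rceil$ and $\mathbb F=\mathbb F_{2^\ell}$, and view $F$ as a map on $\mathbb F^g$. Let $m$ be the largest power of two that is at most $n/(16g^2)$. Set
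$$w=\lfloor n/m\rfloor,\qquad \rho=\max\{r/n,\ n^{-1/2}\},\qquad t=\left\lceil\frac{9\ell}{\log(1/\rho)}\right\rceil,\qquad L=\lceil m/\ell\rceil .$$
Then $16g^2\le w<32g^2$, $mw\ge15n/16$, $m\ge n^{0.8}/32$ and $t\le9\ell$.

Let $\mathsf{Enc}:\mathbb F^g\to\mathbb F^w$ be a Reed–Solomon encoding, and let $\nu$ be the least odd integer that is at least $\sqrt n$. For $v\in[\alpha]^\nu$, write $s(v)=s_{v_1}\oplus\dots\oplus s_{v_\nu}$.

To sample from $D_s$, choose the following independently.

- Uniform $b\in\{0,1\}$, $v\in[\alpha]^\nu$ and $\pi,u_1,\dots,u_m\in\mathbb F^g$.
- For each $j\in[g]$, an $L$-wise independent function $H_j:\mathbb F^j\to[m]^t$. Concretely, $H_j$ is a random polynomial of degree less than $L$ over $\mathbb F_{2^{(g+t)\ell}}$, with padded input and truncated output.

Let $C(\pi)\subseteq[m]$ consist of all entries of the tuples $H_j(\pi_1,\dots,\pi_j)$, for $j\in[g]$. Thus $|C(\pi)|\le gt$. The instance has three layers of length $n$, and its $i$-th symbol collects the $i$-th entries of all of them.

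- **Header.** The header consists of $H_1,\dots,H_g$, the images $z=F(\pi)$ and $y_i=F(u_i)$, the tuple $v$, and the bit $e=b\oplus s(v)$. The hash functions take $gL(g+t)\le20g^2m\le5n/4$ elements of $\mathbb F$, so the whole header fits in $2n$ elements. Split it into $O(1/\gamma)$ pieces of $\lfloor\gamma n\rfloor$ elements, and encode each by a Reed–Solomon code of length $n$. This layer stacks these codewords.
- **Body.** The body has $m$ cells of $w$ consecutive elements, followed by zeros. Cell $i$ is all zero if $b=1$ and $i\in C(\pi)$. Otherwise it is $\mathsf{Enc}(u_i)$.
- **Flag.** This layer is $(b,0,\dots,0)$. The function $h$ reads its first bit.

The alphabet has size $n^{O(1/\gamma)}$. By Fact 6, the header can be recovered efficiently after any $r$ changes.

**Theorem 10.** *Construction 9 is an $(r,k_0,\alpha)$-separation with $k_0=O\big(g^3\log n/\log(n/r)\big)$.*

**Theorem 11.** *Let $2\le2k\le r\le n/2$. Over any alphabet, there are an efficient attacker of budget $r$ and a map $f\mapsto\hat f$ on models with the following property. If the attacker wins against $f$ on $D$ with probability $\varepsilon$, then $\mathrm{Risk}_k(\hat f,D)\le(n/r)^{10k}\varepsilon$. The model $\hat f$ makes at most $(n/r)^{10k}$ calls to $f$.*

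The map does not depend on $D$, so applying it to a learner's output adds no parameters.

**Corollary 12.** *Part 1 of Theorem 1 holds. Moreover, for admissible $g$ and $\alpha\ge N$, there are $(r,k,\alpha)$-separations on $\{0,1\}^N$ with*

- *(a) $r=\Omega(N)$ and $k=O(g^3\log^2N)$;*
- *(b) $r\ge N^{1-\delta}$ and $k=O(g^3)$, for any constant $\delta\in(0,1)$.*

*Here $g$ is evaluated at some $n$ with $N^{\Omega(1)}\le n\le N$.*

### 4.1 Proof of Theorem 10

We first show that passwords can be listed. For $E\subseteq[m]$, let $P_0(E)$ contain only the empty string. Define
$$P_j(E)=\{\sigma\in P_{j-1}(E)\times\mathbb F\;:\;H_j(\sigma)\in E^t\}.$$
Then $P_g(E)=\{\pi':C(\pi')\subseteq E\}$.

**Claim 13.** *With probability at least $1-g2^{-m/2}$ over the hash functions, $|P_j(E)|\le L$ for all $j$ and all $E$ of size at most $1.5\rho m$.*

*Proof.* Fix $E$ and $j$. Condition on any $H_1,\dots,H_{j-1}$ for which $|P_{j-1}(E)|\le L$. There are at most $L2^\ell$ candidates for $P_j(E)$. Since $\rho\le1/2$, we have $1.5\rho\le\rho^{1/3}$, so each candidate survives with probability at most $\rho^{t/3}\le2^{-3\ell}$. By $L$-wise independence, the probability that $L$ of them survive is at most
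$$\binom{L2^\ell}{L}2^{-3\ell L}\le(3\cdot2^{-2\ell})^L\le2^{-3m/2}.$$
Take a union bound over $E$ and over the first $j$ at which the bound fails. ∎

**The model with no parameters.** The model $f^*$ proceeds as follows, and outputs 0 if any step fails.

1. Decode the header.
2. Call cell $i$ *blank* if it agrees in at least $w/4$ positions with no $\mathsf{Enc}(u)$ satisfying $F(u)=y_i$. Find the set $E$ of blank cells by list decoding.
3. Compute $P_1(E),\dots,P_g(E)$, failing if one of them has more than $L$ elements.
4. Output 1 exactly when some $\pi'\in P_g(E)$ has $F(\pi')=z$.

This takes polynomial time on every input. Fix $s$ and an efficient attacker. Whenever the attacker stays within budget, step 1 returns the true header.

Suppose $b=0$. The instance depends on $\pi$ only through $z$. An inverter can therefore use its challenge as $z$, sample everything else, and run the attacker followed by $f^*$. If the attacker wins, step 4 finds a preimage of $z$. So it wins with negligible probability.

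Suppose $b=1$. We claim that $C(\pi)\subseteq E$ except with negligible probability. An inverter samples $\pi$ and the hash functions, picks a uniform $i\in C(\pi)$, uses its challenge as $y_i$, and samples the rest honestly. Cell $i$ is zero, so $u_i$ is not needed. The instance has the correct distribution whichever $i$ was picked. If cell $i$ is not blank after the attack, list decoding finds a preimage of $y_i$. The probability that the attacker stays within budget and $C(\pi)\not\subseteq E$ is thus at most $gt\cdot\mathsf{negl}(n)$.

A cell outside $C(\pi)$ becomes blank only if more than $3w/4$ of its entries change. Since $gt=o(\rho m)$,
$$|E|\le gt+\frac{4r}{3w}\le gt+\frac{64}{45}\rho m\le1.5\rho m .$$
Claim 13 covers all such $E$ at once, including those chosen after seeing the hash functions. Except with negligible probability, step 3 succeeds and $\pi\in P_g(E)$, so $f^*$ outputs 1. This proves item 1 of Definition 3.

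**The unbounded attack.** If $b=0$, the attacker does nothing. If $b=1$, it clears the flag. For each $i\in C(\pi)$, it then draws an independent uniform $u_i'\in F^{-1}(y_i)$ and writes $\mathsf{Enc}(u'_i)$ in cell $i$. This changes at most $gtw+1$ symbols. Since $\log(1/\rho)\ge\frac12\log(n/r)$, that number is $O(g^3\log n/\log(n/r))$.

Put $u_i'=u_i$ for the cells that were not rewritten. Resampling a uniform input within its fiber leaves it uniform. Hence $u'_1,\dots,u_m'$ are independent and uniform conditioned on $b$, $v$, $\pi$ and the hash functions. It follows that
$$W=(H_1,\dots,H_g,z,u_1',\dots,u'_m)$$
is independent of $(b,v)$. The attacked instance is a fixed function $x'(W,v,e)$. The variables $W,v,e$ are independent, and their joint distribution does not depend on $s$.

**Claim 14.** *Let $\eta=2\exp(-n^{1/4})$. For each model $f$, at most $2^{o(\alpha)}$ strings $s$ satisfy $\Pr[f(x')\neq b]\le(1-\eta)/2$. The bound is uniform in $f$.*

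*Proof.* Let $T$ be the set of these strings, and assume it is nonempty. Put $\psi(v)=\mathbf E_{W,e}(-1)^{f(x'(W,v,e))\oplus e}$, which lies in $[-1,1]$. Since $b=e\oplus s(v)$, every $s\in T$ satisfies $\mathbf E_v[\psi(v)(-1)^{s(v)}]\ge\eta$. Averaging over $T$ and applying Cauchy–Schwarz gives
$$\eta^2\le\mathbf E_v\Big(\mathbf E_{s\in T}(-1)^{s(v)}\Big)^2=\mathbf E_{s,s'\in T}\Big(1-\frac{2\,\mathsf{HD}(s,s')}{\alpha}\Big)^{\nu}.$$
Let $\zeta=n^{-1/4}$. As $\nu$ is odd, a pair at distance more than $\zeta\alpha$ contributes at most $\exp(-2\zeta\nu)\le\eta^2/4$. A Hamming ball of radius $\zeta\alpha$ has at most $2^{h_2(\zeta)\alpha}$ points, where $h_2$ is binary entropy. Thus
$$\eta^2\le\eta^2/4+2^{h_2(\zeta)\alpha}/|T|.$$
Since $\alpha\ge n$, this gives $|T|\le2\eta^{-2}2^{h_2(\zeta)\alpha}=2^{o(\alpha)}$. ∎

A union bound over $2^{(1-\delta)\alpha}$ models excludes a $2^{-\delta\alpha+o(\alpha)}$ fraction of the strings $s$. For every other $s$, each of these models has robust risk at least $(1-\eta)/2$. This proves item 2.

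**The large model.** Each training example gives the linear equation $s(v)=e\oplus b$. The learner finds a solution $\hat s\in\{0,1\}^\alpha$ by Gaussian elimination. Its model decodes the header and outputs $e\oplus\hat s(v)$.

Under any attack of budget $r$, this is correct if the linear form of the test example lies in the span of the training forms. Among $q+1$ forms, at most $\alpha$ lie outside the span of the others. By symmetry, the expected robust risk after $q$ examples is at most $\alpha/(q+1)$. This proves item 3 and the theorem. ∎

If $(v,e)$ is left out of the header, item 1 still holds and the attacked instance is independent of $b$. On that task, no model of any size is robust at radius $k_0$.

### 4.2 Proof of Theorem 11

We apply double masking [XMM22] to scattered changes. Partition $[n]$ into $q=\lceil n/\lfloor r/2k\rfloor\rceil$ blocks of size at most $\lfloor r/2k\rfloor$. Note that $k\le q\le5kn/r$. A *mask* is a union of $k$ blocks, so any $k$ positions lie in some mask. The number of masks is
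$$J=\binom qk\le(16n/r)^k\le(n/r)^{5k}.$$
Write $x^T$ for $x$ with the positions in $T$ overwritten by a fixed symbol. The attacker picks independent uniform masks $T,T'$ and outputs $x^{T\cup T'}$, which is within budget. Define $\hat f(x')=1$ exactly when there is a mask $T$ such that $f(x'^{\,T\cup T'})=1$ for all masks $T'$.

With probability at least $1-J^2\varepsilon$ over $x$, we have $f(x^{T\cup T'})=h(x)$ for all pairs of masks. Fix such an $x$ and any $x'$ within distance $k$. Let $T_0$ be a mask containing the positions where they differ. If $h(x)=1$, then $T=T_0$ shows that $\hat f(x')=1$. If $h(x)=0$, then $T'=T_0$ refutes every $T$, so $\hat f(x')=0$. ∎

### 4.3 Proof of Corollary 12

If $(r/n)^k$ is negligible, then $k\log(n/r)/\log n\to\infty$. Let $g\to\infty$ slowly enough that $k_0\le k$, and apply Theorem 10. With an ordinary one-way function, $g=\lfloor n^{\delta/4}\rfloor$ gives $k_0\le n^\delta$ for any small constant $\delta>0$.

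If $(r/n)^k$ is not negligible, then $(n/r)^{10k}$ is at most a fixed polynomial for infinitely many $n$. Apply Theorem 11 to the model $f^*$ of item 1. On those lengths, the resulting single model has $\mathrm{Risk}_k=o(1)$ for every $s$. This contradicts item 2.

For the binary statements, we encode each symbol in bits and use Lemma 4. Given $N$, we take the largest $n$ whose encoding fits, and pad with zeros.

For (a), start from budget $\lfloor n/4\rfloor$. Encode symbols by a binary code of length $\ell'=\Theta(\log n)$ and distance at least $\ell'/4$. Greedy construction and exhaustive decoding of this code take time $\mathsf{poly}(n)$. Corrupting a decoded symbol takes at least $\ell'/8$ flips, and rewriting a symbol takes at most $\ell'$. The budgets become $\Omega(N)$ and $O(g^3\log^2N)$.

For (b), split each symbol into $O(1/\delta)$ pieces of $\lfloor\delta\ell\rfloor$ bits, and write each piece as an indicator vector. Then $N=\Theta(n^{1+\delta})$. Start from budget $\lceil N^{1-\delta}\rceil=O(n^{1-\delta^2})$, for which $k_0=O(g^3)$. A flip corrupts at most one symbol, and rewriting a symbol takes $O(1)$ flips. ∎

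## 5 Gaussian smoothing is nearly optimal in every norm

This section proves Part 2 of Theorem 1. Call a family of norms on $\mathbb R^d$ *efficient* if each is within a factor $2^{\mathsf{poly}(d)}$ of the Euclidean norm $|\cdot|$, and can be evaluated at rational points to any requested number of bits in polynomial time. Instances, budgets and the outputs of efficient attackers are rational, with polynomial bit length.

The minimum defining $\Gamma$ is attained, because $A\mapsto\mathbf E\|AG\|$ is a norm on matrices and the constraint is closed. The constraint says that $|A^{-1}x|\le\|x\|$ for all $x$. In particular, $\Gamma\ge\mathbf E|G|=\Omega(\sqrt d)$.

**Theorem 15.** *Fix an efficient family of norms and a polynomial $\alpha\ge d$. If exponentially hard one-way functions exist, there is an $(r,k,\alpha)$-separation with $r/k=\Omega(\Gamma/\log^6d)$. If one-way functions exist, there is one with $r/k\ge\Gamma/d^\delta$, for each constant $\delta>0$.*

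The sampler, learner and models in Theorem 15 contain one hard-wired matrix that depends only on the norm. For $\ell_p$ norms it is explicit.

**Theorem 16.** *Fix an efficient family of norms and a budget $r$, and let $\sigma=r/(4\Gamma\ln d)$. There are an efficient attacker and a map $f\mapsto\hat f$ with the following property. If the attacker wins against $f$ on $D$ with budget $r$ with probability $\varepsilon$, then $\mathrm{Risk}_\sigma(\hat f,D)\le10\varepsilon+\mathsf{negl}(d)$. Consequently, every separation has $r/k<4\Gamma\ln d$ for all large $d$.*

The main step is the following unconditional lemma.

**Lemma 17.** *For every norm on $\mathbb R^d$, there are $a_1,\dots,a_N\in B$ and $\theta>0$ such that*
$$\Big\|\sum_ic_ia_i\Big\|\ge\theta\sum_i|c_i|\quad\text{for all }c\in\mathbb R^N,\qquad\text{and}\qquad N\theta=\Omega\big(\Gamma/\log^{7/2}d\big).$$

### 5.1 Proof of Lemma 17

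Change coordinates so that $A=I$ is optimal. Then $B\subseteq B_2$ and $\mathbf E\|G\|=\Gamma$. The contact set $Z=\{a\in B:|a|=1\}$ is compact. It is nonempty, since otherwise $A$ could be scaled down.

Let $\varphi(x)$ be the gradient of the norm at $x$, which exists almost everywhere. It lies in the dual unit ball $B^*$ and satisfies $\langle\varphi(x),x\rangle=\|x\|$. Hence the matrix
$$M=\Gamma^{-1}\,\mathbf E[\varphi(G)G^\top]$$
has trace 1.

**Claim 18.** *There is a finitely supported probability measure $\mu$ on $Z$ with $M=\mathbf E_{a\gets\mu}[aa^\top]$.*

*Proof.* Otherwise $M$ lies outside the compact convex hull of $\{aa^\top:a\in Z\}$. Some matrix $Q$ then satisfies $\langle Q,M\rangle<\min_{a\in Z}a^\top Qa$. Both $M$ and the matrices $aa^\top$ have trace 1. After subtracting a multiple of $I$ from $Q$, we may therefore assume that
$$\langle Q,M\rangle<0<\min_{a\in Z}a^\top Qa .$$
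Let $A_\varepsilon=I+\varepsilon Q$. Uniformly over $a\in B$,
$$|A_\varepsilon^{-1}a|^2=|a|^2-2\varepsilon\,a^\top Qa+O(\varepsilon^2).$$
On a neighborhood of $Z$, the quantity $a^\top Qa$ is bounded below by a positive number. On the rest of $B$, the length $|a|$ is bounded away from 1. Thus $B\subseteq A_\varepsilon B_2$ for small $\varepsilon>0$. However, dominated convergence gives
$$\mathbf E\|A_\varepsilon G\|=\Gamma+\varepsilon\Gamma\langle Q,M\rangle+o(\varepsilon)<\Gamma,$$
which contradicts optimality. ∎

In particular, $M$ is symmetric and positive semidefinite. Rotate so that it is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_d$. These sum to 1, so some $j$ satisfies
$$\lambda_j\ge\frac1{j(1+\ln d)}.$$
With $K$ as in Theorem 7, set
$$\tau=\frac{\Gamma\lambda_j^{3/2}\sqrt j}{20K}=\Omega\Big(\frac{\Gamma}{j\log^{5/2}d}\Big).\tag{1}$$
Regard $B^*$ as a class of linear functions on $Z$. They take values in $[-1,1]$, and Claim 18 gives $\|\xi\|^2_{L_2(\mu)}=\sum_i\lambda_i\xi_i^2$.

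**Claim 19.** *Covering $B^*$ requires at least $4^j$ balls of radius $\tau$ in $L_2(\mu)$.*

*Proof.* Apply Theorem 7 to $\varphi$ in the dual norm. Here $\sum_iG_i\varphi_i=\Gamma MG$. By Markov's inequality, the vector $\xi=\Gamma MG/(2K)$ lies in $B^*$ with probability at least $3/4$.

Consider a ball of radius $\tau$. By orthogonal projection in $L_2(\mu)$, we may assume that its center is a linear function $\zeta$. Put $\zeta'_i=2K\zeta_i/(\Gamma\lambda_i)$ for $i\le j$. Then
$$\|\xi-\zeta\|_{L_2(\mu)}^2\ge\sum_{i\le j}\frac{\Gamma^2\lambda_i^3}{4K^2}(G_i-\zeta_i')^2\ge\frac{100\tau^2}{j}\sum_{i\le j}(G_i-\zeta_i')^2 .$$
So $\xi$ lies in the ball only if $(G_1,\dots,G_j)$ lies in a fixed Euclidean ball of radius $\sqrt j/10$. The Gaussian density is at most $(2\pi)^{-j/2}$, and the unit ball of $\mathbb R^j$ has volume at most $(2\pi\mathrm e/j)^{j/2}$. This event therefore has probability at most $(\sqrt{\mathrm e}/10)^j\le6^{-j}$. A cover needs at least $\frac34\cdot6^j\ge4^j$ balls. ∎

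One ball of radius 1 covers $B^*$, so $\tau<1$. By (1), $\log(2/\tau)=O(\log d)$. Theorem 8 and Claim 19 now give $N=\Omega(j/\log d)$ points $a_i\in Z$ that $B^*$ shatters at some scale $\theta=\Omega(\tau)$. By (1), $N\theta=\Omega(\Gamma/\log^{7/2}d)$.

Finally, given $c\in\mathbb R^N$, choose $\xi^+,\xi^-\in B^*$ realizing the sign pattern of $c$ and its opposite. Then
$$2\Big\|\sum_i c_ia_i\Big\|\ge\Big\langle\xi^+-\xi^-,\sum_i c_ia_i\Big\rangle\ge2\theta\sum_i|c_i|.\qquad∎$$

### 5.2 Proof of Theorem 15

Take the vectors of Lemma 17. They are linearly independent and $\theta\le1$. Hence $d^{1/3}\le N\le d$ and $\theta\ge1/d$ for large $d$. In particular, "polynomial" and "negligible" mean the same in $N$ and in $d$.

Move each $a_i$ by at most $\theta/2$ to a rational point of polynomial bit length. Let $U$ be the matrix with these columns. Then
$$\frac\theta2\|c\|_1\le\|Uc\|\le2\|c\|_1 .$$
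Start from the separation of Corollary 12(a) on $\{0,1\}^N$, whose budgets are $r_1=\Omega(N)$ and $k_1=O(g^3\log^2N)$. Set $\mathsf{Emb}(x)=Ux$ and $k=2k_1$. Let $r$ be a rational number between $r_1\theta/24$ and $r_1\theta/12$.

On input $y$, the map $\mathsf{Dec}$ finds $c\in[0,1]^N$ that minimizes $\|y-Uc\|$ up to additive error $r$. It then rounds each coordinate to the nearest bit. This is approximate convex minimization over a cube, so the ellipsoid method does it in polynomial time [GLS88, Chapter 4].

Suppose $\|y-Ux\|\le r$. Then $\|y-Uc\|\le2r$, so $\|U(c-x)\|\le3r$ and $\|c-x\|_1\le6r/\theta$. Rounding errs in at most $12r/\theta\le r_1$ coordinates. Lemma 4 gives an $(r,k,\alpha)$-separation with
$$\frac rk=\Omega\Big(\frac{N\theta}{g^3\log^2N}\Big)=\Omega\Big(\frac{\Gamma}{g^3\log^{11/2}d}\Big).$$
Under exponential hardness, take $g=\Theta(\log^{1/6}d)$. Otherwise, take $g$ to be a sufficiently small power of the length. ∎

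**The $\ell_p$ norms.** For $p\le2$, the standard basis has $N\theta=d^{1/p}$, and $A=I$ shows that $\Gamma=O(d^{1/p})$.

For $p\ge2$, take the columns of a Hadamard matrix of order $N\in(d/2,d]$, padded with zeros and scaled to unit $\ell_p$ norm. They satisfy $\|\sum c_ia_i\|_p\ge\|c\|_2\ge\|c\|_1/\sqrt N$, so $N\theta=\sqrt N$. The choice $A=d^{1/2-1/p}I$ shows that $\Gamma=O(\sqrt{d\log d})$. Together with Theorem 16, these bounds give the last two rows of the table.

### 5.3 Proof of Theorem 16

This is Gaussian smoothing [LAG+19, CRK19] with the optimal covariance. Let $A$ attain $\Gamma$, and put $\xi=\sigma AG$.

Every $\zeta\in B^*$ satisfies $\sqrt{2/\pi}\,|A^\top\zeta|=\mathbf E|\langle\zeta,AG\rangle|\le\Gamma$. Thus $G\mapsto\|AG\|$ is $\sqrt{\pi/2}\,\Gamma$-Lipschitz. By Gaussian concentration, $\|\xi\|\le r/2$ except with probability at most $\exp(-(\ln d)^2/2)$, which is negligible.

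Let $R$ round to a dyadic grid of polynomial precision that moves each point by at most $r/2$. The attacker outputs $R(x+\xi)$. A polynomial-size circuit holding an approximation of $A$ samples this to within negligible statistical distance. Hence
$$\Pr_{x,\xi}[f(R(x+\xi))\ne h(x)]\le\varepsilon+\mathsf{negl}(d).$$

Let $\hat f(x')$ be the more likely value of $f(R(x'+\xi))$. By Markov's inequality, with probability at least $1-10\varepsilon-\mathsf{negl}(d)$ over $x$, we have $\Pr_\xi[f(R(x+\xi))\neq h(x)]\le1/10$. Fix such an $x$.

If $\|x'-x\|\le\sigma$, then $|(\sigma A)^{-1}(x'-x)|\le1$. The statistical distance between $x+\xi$ and $x'+\xi$ is then at most $1/\sqrt{2\pi}<2/5$. So $f(R(x'+\xi))$ is wrong with probability less than $1/2$, and $\hat f(x')=h(x)$.

For the last statement, apply this to $f^*$. The resulting single model violates item 2 of Definition 3 in every large dimension where $k\le\sigma$. ∎

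## References

- [BDMZ20] A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.
- [CN20] M. Cheraghchi, V. Nakos. Combinatorial group testing and sparse recovery schemes with near-optimal decoding time. FOCS 2020.
- [CRK19] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.
- [GJMM20] S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody. Adversarially robust learning could leverage computational hardness. ALT 2020.
- [GJMMW22] S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, M. Wang. Overparameterization from computational constraints. NeurIPS 2022. arXiv:2208.12926.
- [GKVZ22] S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS 2022.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
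- [GS99] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans. Inf. Theory, 1999.
- [INR10] P. Indyk, H. Ngo, A. Rudra. Efficiently decodable non-adaptive group testing. SODA 2010.
- [KLGF20] A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML 2020.
- [LAG+19] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P 2019.
- [Lam79] L. Lamport. Constructing digital signatures from a one-way function. SRI technical report, 1979.
- [LF20] A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. AAAI 2020.
- [Lip94] R. Lipton. A new approach to information theory. STACS 1994.
- [MPSW05] S. Micali, C. Peikert, M. Sudan, D. Wilson. Optimal error correction against computationally bounded noise. TCC 2005.
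- [MV03] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. Invent. Math. 152, 2003.
- [Nao24] A. Naor. *Extension, Separation and Isomorphic Reverse Isoperimetry.* Memoirs of the EMS, 2024.
- [Pis89] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.
- [RR02] L. Reyzin, N. Reyzin. Better than BiBa: short one-time signatures with fast signing and verifying. ACISP 2002.
- [XMM22] C. Xiang, S. Mahloujifar, P. Mittal. PatchCleanser: certifiably robust defense against adversarial patches for any image classifier. USENIX Security 2022.
- [YDH+20] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. ICML 2020.
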